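\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand\Aset{{\cal A}}

\begin{document}
\title{A Cubic Law for the Value of Service Rate Flexibility in $M/M/m$ Queues with Admission Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an $M/M/m$ queue with convex nondecreasing holding costs, whose manager may reject arrivals and may adjust the service rate, the price, or both. We ask how much of the optimal long-run average profit remains when only $k$ of the available rates and prices are kept. With profit measured from that of a system that admits nobody, we show that for $k\geq2$ a suitable choice loses at most a fraction $4\pi^2/(3(k-1/2)^3)$, whatever the load, the costs and the number of servers. Thus seven rates always secure 95\% of the profit and twelve secure 99\%. The order $k^{-3}$ is best possible, already for one server and a fixed price. Over the larger class of birth and death queues with nondecreasing service capacity and a concave relative value function, the worst loss is $(27\pi^2/128+o(1))k^{-3}$. For the discounted profit of an initially empty single server queue with a fixed price, the worst loss has order $k^{-2}$. Examples show that the cubic law fails with hyperexponential service of observed type, with batch arrivals, and without admission control.
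\end{abstract}

\section{Introduction}
\label{sec-Introduction}

A congested service system can turn customers away or it can work faster. When both options are available, the optimal policy raises the service rate with the queue length and closes the entrance at a threshold. Such a policy may call for a different rate in every state. In practice each rate has to be provided for, as a machine setting, a shift pattern or a processor frequency, and only a few are installed. A designer therefore needs to know how much flexibility is enough.

\cite{DB} study the value of service rate flexibility in an $M/M/1$ queue with admission control and finitely many rates. They prove that this value grows with congestion and that flexibility raises the admission threshold. They also ask which of the rates are useful, and show that a rate is not needed in the long run if its marginal cost exceeds the admission reward. Arbitrarily many rates can pass this test, and it does not say how much they contribute. Moreover, their benchmark is the slowest rate, so that, as they point out, their measure combines the benefit of speed with the benefit of being able to vary it.

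In this paper we isolate the second benefit and determine how large it can be. Let $g$ be the optimal average profit with all rates available, measured from that of a system that admits nobody. Let $g_k$ be the optimal profit with the best $k$ rates for the system at hand. For an $M/M/m$ queue with admission control and convex nondecreasing holding costs, we prove that for $k\geq2$
\[
g_{k+1}-g_k\leq\frac{4\pi^2}{k^4}\,g_{k+1},
\qquad
g-g_k\leq\frac{4\pi^2}{3(k-1/2)^3}\,g .
\]
No parameter of the system enters these bounds. The rates may span any range, and no smoothness of the service cost is required. The same bounds hold for $k$ prices in dynamic pricing, including loss systems, and for $k$ pairs of a price and a rate when both are controlled.

We then find the worst case for large $k$. Among all birth and death queues with nondecreasing service capacity and a concave relative value function, the supremum of $1-g_k/g$ is asymptotic to $27\pi^2/(128k^3)$. The extremal systems have convex holding costs that are not monotone. In the single server model of \cite{DB} the worst loss is asymptotically at least one quarter of this, so the exponent is exact there too. For discounted profit in that model, starting empty, the exponent is $2$ instead of $3$.

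The monotone structure of optimal policies is classical. We refer to \cite{Crabill} and \cite{GH} for service rates, to \cite{Low} for prices, and to \cite{AS} and \cite{AH} for joint control. \cite{GH} and \cite{AS} compare dynamic and static policies numerically, and \cite{WAT} do so analytically for particular service cost functions.

Guarantees that are uniform over instances have been obtained for a single price. \cite{BES} show that in an Erlang loss system with regular demand a static price earns $15/19$ of the optimal profit, and \cite{ES} extend and sharpen this result. Closest to our work is \cite{BE}. For regular demand and linear holding costs, they prove that one price with an admission threshold earns half of the optimal profit of an $M/M/1$ queue, with better fractions for more servers.

A second line of work fixes the demand curve and takes a large market or heavy traffic limit. \cite{KR} and \cite{BMZ} show that two prices then attain the optimal order of loss up to logarithmic factors. \cite{QV} show that two arrival rates can be logarithmically worse than fully dynamic control. The fineness of a price grid also matters in learning \citep{CHL}. To our knowledge, the worst loss of these queues as a function of the number of rates or prices has not been determined before.

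Replacing a smooth continuum of options by $k$ of them usually costs order $k^{-2}$, as in the priority classes of \cite{Wilson}. Here a further factor $k^{-1}$ is gained because the queue length is an integer. A policy that really needs many rates must spread the stationary distribution over many states. The ratios of birth to death rates are then close to one in most of these states, so neighboring rates are nearly interchangeable. We quantify this with a discrete form of the classical Picone inequality of Sturm--Liouville theory.

Section \ref{sec-Model} describes the model and reduces it to one with a single control. Section \ref{sec-Marginal} bounds the value of an additional rate, and Section \ref{sec-Exact} finds the asymptotic worst case. Section \ref{sec-Discounted} treats discounting. Section \ref{sec-Variations} shows what happens when other assumptions are dropped, and Section \ref{sec-Conclusions} lists open questions.

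\section{Model Description}
\label{sec-Model}

The state $x\in\{0,\ldots,B\}$ is the number of customers present. At any time the manager either closes the entrance, which is compulsory in state $B$, or selects one of finitely many arrival options $(\lambda_i,R_i)$. Under option $i$, customers join according to a Poisson process of rate $\lambda_i>0$ and each pays $R_i$. The manager also selects one of finitely many service options $(\mu_j,c_j)$ with $\mu_j>0$. Departures then occur at rate $s(x)\mu_j$ and service cost accrues at rate $s(x)c_j$. The service capacity $s$ is nondecreasing with $s(0)=0<s(1)$; for the $M/M/m$ queue, $s(x)=\min(x,m)$. Holding cost accrues at rate $h(x)$, where $h(0)=0$. Thus a system that admits nobody has average profit zero. We write $\Delta f(x)=f(x+1)-f(x)$.

\medskip
\noindent{\bf Assumption 1.} The function $s$ is concave, and $h$ is convex and nondecreasing.
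\medskip

The \emph{basic model} satisfies Assumption 1 and has one server, one arrival option $(\lambda,R)$, and a service cost that is convex, nondecreasing and zero at the slowest rate. It is the model of \cite{DB} with capacity $B$, after the cost rate of the empty system has been subtracted in all states. If an idle server must run at an installed rate, one adds the slowest rate to the sets chosen below, which changes $k$ to $k+1$.

Our upper bounds depend neither on $B$ nor on the number of options. By taking suprema, the average profit bounds extend to infinite sets of options. Under Assumption 1 they also extend to unlimited capacity, since the profit of a stable stationary policy with finite mean rewards and costs is the limit of the profits of its truncations.

\subsection{An Equivalent Model with a Single Control}

The decision process is finite and unichain, so stationary deterministic policies suffice for the average criterion \citep[Chapters 8 and 11]{Puterman}. Suppose that such a policy has stationary distribution $p$, and uses arrival option $i$ in state $x$ and service option $j$ in state $x+1$. Then $p_x\lambda_i=p_{x+1}s(x+1)\mu_j$, so the service cost in state $x+1$ contributes $p_x\lambda_ic_j/\mu_j$ to the average cost. We charge this cost to state $x$ and call
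\[
(u,r)=\left(\lambda_i/\mu_j,\ \lambda_i(R_i-c_j/\mu_j)\right)
\]
a \emph{mode}, with load $u$ and reward $r$. Closing the entrance is represented by $(0,0)$, which is always available and is not counted as a mode. A policy assigns a pair $(u_x,r_x)$ to each state. Its stationary distribution and average profit are given by
\begin{equation}\label{profit}
p_{x+1}s(x+1)=p_xu_x,\qquad \sum_xp_x\,(r_x-h(x)).
\end{equation}

A \emph{menu} $\Aset$ is a set of modes, and $g(\Aset)$ is the optimal profit when only these are used. Let $g$ be the profit of the full menu and
\[
g_k=\max_{|\Aset|\leq k}g(\Aset).
\]
With one arrival option, $g_k$ is the optimal profit with the best $k$ service rates. With one service option, it is the optimal profit with the best $k$ prices. In general it is attained with at most $k$ of each.

\subsection{The Optimal Threshold Policy}

Fix a menu $\Aset$, and let $\chi(y)$ be the maximum of $r-uy$ over $\Aset\cup\{(0,0)\}$. This function is continuous, nonnegative and nonincreasing. The optimality equations, in unknowns $\gamma,y_0,\ldots,y_{B-1}$, are
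\begin{equation}\label{opt}
\gamma=\xi_x+s(x)y_{x-1}-h(x),\qquad 0\leq x\leq B,
\end{equation}
where $\xi_x=\chi(y_x)$ for $x<B$ and $\xi_B=0$. Terms with a zero coefficient are omitted, so $\xi_0=\gamma$. Here $y_x$ is the drop in the relative value function from $x$ to $x+1$, called the burden of a customer by \cite{DB}. Solving the equations for $x=B,\ldots,1$ in turn expresses each $y_x$ as a continuous increasing function of $\gamma$. The remaining equation $\gamma=\chi(y_0)$ then has exactly one root.

The next two lemmas are standard, and we include their short proofs.

\begin{lemma}\label{lem-loss}
Assign to each $x<B$ a pair $(\tilde u_x,\tilde r_x)$ in the convex hull of $\Aset\cup\{(0,0)\}$, and assign $(0,0)$ to $B$. Let $\tilde p$ and $\tilde g$ be the distribution and profit given by \eqref{profit}. Then
\begin{equation}\label{loss}
\gamma-\tilde g=\sum_x\tilde p_x\,(\xi_x-\tilde r_x+\tilde u_xy_x),
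\end{equation}
and every term is nonnegative. In particular $\gamma=g(\Aset)\geq\tilde g$.
\end{lemma}

\begin{proof}
Average \eqref{opt} with respect to $\tilde p$ and use $\sum\tilde p_xs(x)y_{x-1}=\sum\tilde p_x\tilde u_xy_x$. The terms are nonnegative by the definition of $\chi$, and they vanish if a maximizer is used in every state.
\end{proof}

We call the bracket in \eqref{loss} the \emph{shortfall} in state $x$. The lemma allows us to use mixtures of modes when bounding the profit of a menu from below.

\begin{lemma}\label{lem-mono}
Under Assumption 1, $0\leq y_0\leq\cdots\leq y_{B-1}$ for every menu.
\end{lemma}

\begin{proof}
For $x<B$ put $E_x=\xi_x-\xi_{x+1}$. By \eqref{opt},
\begin{equation}\label{diff}
E_x=\Delta s(x)\,y_x+s(x)(y_x-y_{x-1})-\Delta h(x).
\end{equation}
We have $E_x\geq0$ if $x=B-1$ or $y_{x+1}\geq y_x$, and $E_x\leq0$ otherwise. If the minimum of $y$ were negative, \eqref{diff} would give $E_x<0$ at the first minimizer, a contradiction. Now suppose that $y_a>\cdots>y_b$, with $a<b$, is a maximal strictly decreasing run. Then $E_a\leq0\leq E_b$, whereas
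\[
E_b<\Delta s(b)y_b-\Delta h(b)\leq\Delta s(a)y_a-\Delta h(a)\leq E_a .
\]
Hence there is no such run.
\end{proof}

We call a system \emph{regular} if the $y_x$ of its full menu are nondecreasing, that is, if its relative value function is concave. By Lemma \ref{lem-mono}, Assumption 1 implies regularity.

Consider any menu with nondecreasing $y_x$ and $\gamma>0$. In each state choose the maximizer $(u_x,r_x)$ of smallest load, and let $L\geq1$ be the first state in which the entrance is closed. Then
\[
u_0\geq\cdots\geq u_{L-1}>u_L=0,\qquad \gamma=\xi_0\geq\cdots\geq\xi_L=0 .
\]
We refer to this as the \emph{threshold policy}. Let $p$ be its stationary distribution and $F_x=p_0+\cdots+p_x$, with $F_{-1}=0$. Since $s$ is nondecreasing,
\begin{equation}\label{logconcave}
\frac{p_{x-1}p_{x+1}}{p_x^2}\leq\frac{u_x}{u_{x-1}}\leq1,\qquad 0<x<L .
\end{equation}
The following Picone-type inequality limits how quickly the load can fall.

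\begin{lemma}\label{lem-picone}
Let $b_x=2(\sqrt{u_{x-1}/u_x}-1)$. If $\varphi\geq0$ is absolutely continuous on $[0,1]$ and $\varphi(0)=\varphi(1)=0$, then
\[
\sum_{x=1}^{L-1}\frac{b_x}{p_x}\,\varphi(F_{x-1})\varphi(F_x)\leq\int_0^1\varphi'(F)^2\,dF .
\]
\end{lemma}

\begin{proof}
Put $f_x=\varphi(F_x)$, so that $f_{-1}=f_L=0$. By the Cauchy--Schwarz inequality, the integral is at least $\sum_{x=0}^L(f_x-f_{x-1})^2/p_x$. Expanding the squares and dropping the terms $f_0^2/p_1$ and $f_{L-1}^2/p_{L-1}$ leaves
\[
\sum_{x=1}^{L-1}\left(\frac{f_{x-1}^2}{p_{x-1}}+\frac{f_x^2}{p_{x+1}}-\frac{2f_{x-1}f_x}{p_x}\right)
\geq\sum_{x=1}^{L-1}2f_{x-1}f_x\left(\frac1{\sqrt{p_{x-1}p_{x+1}}}-\frac1{p_x}\right).
\]
Now apply \eqref{logconcave}.
\end{proof}

\section{The Value of an Additional Service Rate}
\label{sec-Marginal}

Our first main result says that every large menu contains a mode of very little value.

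\begin{theorem}\label{thm-marginal}
Under Assumption 1, the following hold for every $k\geq2$.
\begin{itemize}
\item[{\bf i.}] From any menu of $k+1$ modes, one mode can be removed at a loss of at most a fraction $4\pi^2/k^4$ of the profit of that menu. In particular, $g_k\geq(1-4\pi^2/k^4)\,g_{k+1}$.
\item[{\bf ii.}] $\displaystyle g_k\geq\left(1-\frac{4\pi^2}{3(k-1/2)^3}\right)g$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\gamma$ be the profit of the menu, and let $\epsilon$ be the smallest loss caused by removing one mode. We may assume $\epsilon>0$. Then $\gamma>0$, and the threshold policy uses all $k+1$ modes below $L$. Denote them by $(U_j,Q_j)$, with $U_0>\cdots>U_k$, and put $(U_{k+1},Q_{k+1})=(0,0)$. Mode $j$ is used in the states $x_j\leq x<x_{j+1}$, where $0=x_0<\cdots<x_{k+1}=L$. For $1\leq j\leq k$, let $P_j$ be the stationary probability of these states and let $a_j=1-U_j/U_{j-1}\in(0,1)$. Part {\bf i} follows from two claims:
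\[
\mbox{(a)}\quad\epsilon\sum_{j=1}^k\frac1{P_ja_j}\leq\gamma,
\qquad\qquad
\mbox{(b)}\quad\sum_{j=1}^k\frac1{P_ja_j}\geq\frac{k^4}{4\pi^2}.
\]

(a) Let $\ell_j(y)=Q_j-U_jy$, and for $1\leq j\leq k+1$ let $\zeta_j$ solve $\ell_{j-1}(\zeta_j)=\ell_j(\zeta_j)$. By optimality, $y_0\leq\zeta_1$ and $\zeta_j\leq y_{x_j}\leq\zeta_{j+1}$ for $1\leq j\leq k$. Hence
\[
Z_j=U_j(\zeta_{j+1}-\zeta_j)=\ell_{j-1}(\zeta_j)-\ell_j(\zeta_{j+1})
\]
is nonnegative, and $\sum_{j=1}^kZ_j=\ell_0(\zeta_1)\leq\ell_0(y_0)=\gamma$.

Replace mode $j$ by the convex combination of pairs $j-1$ and $j+1$ that has load $U_j$. This leaves the stationary distribution unchanged. Comparing the three lines at $y=\zeta_j$ shows that the reward falls by
\[
\frac{(U_{j-1}-U_j)(U_j-U_{j+1})}{U_{j-1}-U_{j+1}}\,(\zeta_{j+1}-\zeta_j)\leq a_jZ_j .
\]
Lemma \ref{lem-loss}, applied to the menu without mode $j$, gives $\epsilon\leq P_ja_jZ_j$. Dividing by $P_ja_j$ and summing proves (a).

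(b) Let $\theta=\pi/k$ and $\varphi_j=\sin^2(j\theta)/(2\sin^2\theta)$ for $0\leq j\leq k$. Let $\varphi$ be the piecewise linear function that vanishes at $0$ and $1$ and takes the value $\varphi_j$ at $F_{x_{j+1}-1}$. Then $\varphi(F_{x_j-1})=\varphi_{j-1}$ and $\varphi(F_{x_j})\geq\varphi_jp_{x_j}/P_j$. Lemma \ref{lem-picone} gives
\begin{equation}\label{blocks}
\sum_{j=1}^k\frac{b_{x_j}\varphi_{j-1}\varphi_j}{P_j}\leq\sum_{j=1}^k\frac{(\varphi_j-\varphi_{j-1})^2}{P_j}.
\end{equation}
With $q=\sqrt{1-a_j}$ we have $b_{x_j}=2(1-q)/q$, and therefore
\[
\frac1{a_j}=\frac{2+q}{2+2q}+\frac1{b_{x_j}}
\geq\frac34+2\sqrt{\varphi_{j-1}\varphi_j}-b_{x_j}\varphi_{j-1}\varphi_j .
\]
Together with \eqref{blocks}, this yields $\sum_j1/(P_ja_j)\geq\sum_jK_j/P_j$, where
\[
K_j=\frac34+2\sqrt{\varphi_{j-1}\varphi_j}-(\varphi_j-\varphi_{j-1})^2 .
\]
Put $v_j=(j-\frac12)\theta$. Then
\[
2\sqrt{\varphi_{j-1}\varphi_j}=\frac{\sin^2v_j-\sin^2(\theta/2)}{\sin^2\theta},
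\qquad
\varphi_j-\varphi_{j-1}=\frac{\sin v_j\cos v_j}{\sin\theta}.
\]
Since $\theta\leq\pi/2$, it follows that
\[
K_j=\frac34-\frac1{4\cos^2(\theta/2)}+\frac{\sin^4v_j}{\sin^2\theta}\geq\frac{\sin^4v_j}{\sin^2\theta}.
\]
Finally, $\sum_jP_j\leq1$ and $\sum_j\sin^2v_j=k/2$. By the Cauchy--Schwarz inequality,
\[
\sum_j\frac{K_j}{P_j}\geq\Big(\sum_j\sqrt{K_j}\Big)^2\geq\frac{k^2}{4\sin^2\theta}\geq\frac{k^4}{4\pi^2},
\]
which proves (b).

For {\bf ii}, part {\bf i} gives $g-g_k\leq4\pi^2g\sum_{i\geq k}i^{-4}$. By convexity, the sum is at most $\int_{k-1/2}^\infty z^{-4}dz$.
\end{proof}

The loss in {\bf ii} is below $4.8\%$ for $k=7$ and below $0.87\%$ for $k=12$. A menu that meets the bound is found by starting from the full menu and repeatedly removing the mode whose removal costs least. Part {\bf i} also answers a design question. If each installed rate costs $\kappa>0$ per unit time, it is never optimal to install more than $\max\{2,\,1+(4\pi^2g/\kappa)^{1/4}\}$ rates in a system with a fixed price.

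\section{The Worst Case for Large Menus}
\label{sec-Exact}

Let $\varepsilon_k$ be the supremum of $1-g_k/g$ over all regular systems with $g>0$. Let $\varepsilon_k^0\leq\varepsilon_k$ be the same supremum over the basic model.

\begin{theorem}\label{thm-exact}
\[
\lim_{k\to\infty}k^3\varepsilon_k=\frac{27\pi^2}{128},
\qquad
\liminf_{k\to\infty}k^3\varepsilon^0_k\geq\frac{27\pi^2}{512}.
\]
\end{theorem}

\subsection{The Upper Bound}

To reach the exact constant we choose the whole menu at once. Consider the threshold policy of a regular system. For $x,t<L$, let $D(x,t)=\xi_x-r_t+u_ty_x\geq0$ be the shortfall when the mode of state $t$ is used in state $x$. The inequality $D(x,t)\geq0$ can be written as $u_t(y_t-y_x)\leq\xi_x-\xi_t$. Hence for $x\leq t$,
\begin{equation}\label{pair}
D(x,t)+D(t,x)=(u_x-u_t)(y_t-y_x)\leq\left(\frac{u_x}{u_t}-1\right)(\xi_x-\xi_t).
\end{equation}

\begin{lemma}\label{lem-cell}
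Let $C$ be a set of $n$ consecutive states below $L$, over which $\log u_x$ falls by at most $A$ and $\xi_x$ falls by at most $Z$. For every $\rho>0$ there is a map $t:C\to C$, taking at most $\rho+3$ values, such that
\[
\sum_{x\in C}\sqrt{D(x,t(x))}\leq\frac n{4\rho}\sqrt{e^AAZ/2}.
\]
\end{lemma}

\begin{proof}
Label the states $1,\ldots,n$, and for an integer $z$ let $[z]$ be the nearest of these. Fix an integer $d\geq1$. By \eqref{pair},
\[
\sqrt{D([z],[z+d])}+\sqrt{D([z+d],[z])}
\leq\left(2e^A\log\frac{u_{[z]}}{u_{[z+d]}}\cdot(\xi_{[z]}-\xi_{[z+d]})\right)^{1/2}.
\]
Over all integers $z$, the logarithms sum to at most $dA$ and the differences of $\xi$ to at most $dZ$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{shift}
\sum_{x=1}^n\left(\sqrt{D(x,[x+d])}+\sqrt{D(x,[x-d])}\right)\leq d\sqrt{2e^AAZ}.
\end{equation}

Take a two-sided arithmetic progression with spacing $\ell=n/\rho$ and a uniformly random shift. For each $x$, round the nearest point of the progression to the nearest integer $x+d_x$, and set $t(x)=[x+d_x]$. This map takes at most $\rho+1$ values besides $1$ and $n$. Each $d_x$ is a rounded uniform variable on $[-\ell/2,\ell/2]$. Its law is symmetric and does not depend on $x$. Moreover ${\bf E}|d_x|\leq\ell/4$, because $\int_0^a(\mathrm{round}(w)-w)\,dw\leq0$ for all $a\geq0$. By \eqref{shift}, the expectation of $\sum_x\sqrt{D(x,t(x))}$ is at most $(\ell/8)\sqrt{2e^AAZ}$. Some shift therefore meets the bound.
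\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm-exact}]
Scale the rewards and costs so that $g=1$. All $o(1)$ terms refer to $k\to\infty$ and are uniform over systems.

\textit{Step 1: a partition of the states.}
Let $\eta=k^{-1/2}$ and $M=\lceil4\eta^{-1}\log k\rceil$. For $|i|\leq M$ define $\tau_i$ by $\tau_i/(1-\tau_i)=e^{i\eta}$. Associate with each state $x\leq L$ the interval $[F_{x-1},F_x]$. The states whose intervals lie in a given $[\tau_i,\tau_{i+1}]$ form a \emph{cell}, and we ignore empty cells. Those whose intervals lie in $[0,\tau_{-M}]$ or $[\tau_M,1]$ are \emph{tail states}, and have total probability at most $2k^{-4}$. At most $2M+1$ states are of neither kind. Neither $0$ nor $L$ belongs to a cell.

If $\psi\geq0$ is concave on $[0,1]$, then $\psi(F)/F$ is nonincreasing and $\psi(F)/(1-F)$ is nondecreasing. So $\psi$ varies by a factor of at most $e^\eta$ on each $[\tau_i,\tau_{i+1}]$. This applies to the polygon through the points $(F_{x-1},p_x)$, $0\leq x\leq L$, and $(1,0)$, because its slopes $p_{x+1}/p_x-1$ are nonincreasing by \eqref{logconcave}. Thus, in a cell $C$ with $n_C$ states and probability $P_C$,
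\begin{equation}\label{flat}
p_x\leq e^\eta P_C/n_C,\qquad x\in C.
\end{equation}
Let $A_C=\sum_{x\in C}\log(u_{x-1}/u_x)$, and let $Z_C$ be the fall of $\xi_x$ over $C$, so that $\sum_CZ_C\leq1$. Since $b_x\geq\log(u_{x-1}/u_x)$, Lemma \ref{lem-picone} and \eqref{flat} give
\begin{equation}\label{cellpicone}
\sum_C\frac{n_CA_C}{P_C}\,\varphi_C^2\leq e^\eta\int_0^1\varphi'(F)^2dF,
\end{equation}
where $\varphi_C$ is the minimum of $\varphi$ on the interval $[\tau_i,\tau_{i+1}]$ that defines $C$.

\textit{Step 2: two choices of $\varphi$.}
First take $\varphi=\sqrt{F(1-F)}$ on $[\tau_{-M},\tau_M]$, extended linearly to zero at $0$ and $1$. Then $\int\varphi'^2\leq M\eta/2+2$ and $P_C\leq\tau_{i+1}-\tau_i\leq\eta e^\eta\varphi_C^2$. By \eqref{cellpicone},
\begin{equation}\label{sigma}
\sigma:=\sum_Cn_CA_C\leq\eta e^{2\eta}(M\eta/2+2)=o(1).
\end{equation}
Next define $\varphi$ parametrically by $F=v-\sin(2\pi v)/(2\pi)$ and $\varphi=2\sin^2\pi v$, for $0\leq v\leq1$. Then $dF=\varphi\,dv$ and $\varphi'(F)=2\pi\cot\pi v$. Thus $\varphi$ is concave, $\int\varphi'^2dF=4\pi^2$ and $\int dF/\varphi=1$. In particular $\sum_CP_C/\varphi_C\leq e^\eta$. Put
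\[
\omega_C=(n_CP_CA_CZ_C/2)^{1/4},\qquad\Omega=\sum_C\omega_C .
\]
By H\"older's inequality and \eqref{cellpicone},
\begin{equation}\label{Omega}
\Omega^4\leq\frac12\Big(\sum_C\frac{n_CA_C\varphi_C^2}{P_C}\Big)\Big(\sum_C\frac{P_C}{\varphi_C}\Big)^2\Big(\sum_CZ_C\Big)\leq2\pi^2e^{3\eta}.
\end{equation}

\textit{Step 3: the new policy.}
The entrance is still closed in state $L$. A tail state $x<L$ uses $(u_x/u_0)(u_0,r_0)$, a mixture of the mode of state $0$ and $(0,0)$. Its load is unchanged. Since $r_0/u_0\geq y_0$, its shortfall is
\[
r_x-u_xr_0/u_0\leq r_x-u_xy_0\leq\xi_0=1 .
\]
States outside the tails and the cells keep their own modes.

In a cell with $\omega_C=0$, all shortfalls $D(x,t)$ vanish by \eqref{pair}, and we let $t(x)$ be a fixed state of the cell. In every other cell we take $t(x)$ from Lemma \ref{lem-cell} with $\rho=2k\omega_C/(3\Omega)$. State $x$ is given the mode of $t(x)$. At this point at most $2k/3+8M+2$ modes are in use. Put $e_x=\sqrt{p_xD(x,t(x))}$ for states in cells. By Lemma \ref{lem-cell}, \eqref{flat} and $A_C\leq\sigma$,
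\[
T:=\sum_xe_x\leq e^{(\eta+\sigma)/2}\,\frac{3\Omega^2}{8k}.
\]
For large $k$ we may add $J=\lfloor k/3\rfloor-8M-2=(1+o(1))k/3$ more modes. We give the $J$ states with the largest $e_x$ their own modes back, or all cell states if there are fewer. If $e_*$ is the $J$th largest value, the remaining states satisfy
\[
\sum e_x^2\leq e_*(T-Je_*)\leq T^2/(4J).
\]
This last estimate is familiar from sparse approximation \citep[Chapter 2]{FR}.

\textit{Step 4: the loss.}
Loads have changed only within cells, and there by factors between $e^{-A_C}$ and $e^{A_C}$. By \eqref{profit}, the new stationary distribution satisfies $\tilde p_x\leq e^{2\sigma}p_x$. The policy uses mixtures from a menu of at most $k$ modes. Lemma \ref{lem-loss}, \eqref{sigma} and \eqref{Omega} now give
\[
1-g_k\leq e^{2\sigma}\left(\frac2{k^4}+\frac{T^2}{4J}\right)\leq(1+o(1))\frac{27\pi^2}{128k^3},
\]
as required.
\end{proof}

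\subsection{The Extremal Systems}

The second choice of $\varphi$ suggests a stationary distribution shaped like $\sin^2$. We construct a system for which such a distribution is optimal.

\medskip
\begin{proof}[Proof of the lower bounds in Theorem \ref{thm-exact}]
Fix $0<a<b<\pi$; the implicit constants below may depend on $a$ and $b$. For large $k$ let $N=\lceil4k/3\rceil$, $\delta=(b-a)/N$, and
\[
w_x=\sin^2(a+x\delta),\qquad u_x=w_{x+1}/w_x .
\]
Since $(\log\sin^2v)''=-2/\sin^2v$, we have, uniformly for $0\leq x\leq N$,
\begin{equation}\label{steps}
u_x=1+O(1/N),\qquad u_x-u_{x+1}=(2+o(1))\,\delta^2/w_x .
\end{equation}
Take one server and $B=N$, and define
\[
\xi_x=\sum_{i=x}^{N-1}\frac{u_i+u_{i+1}}2,\qquad y_x=x+1,\qquad h(x)=x+\xi_x-\xi_0 .
\]
The modes are $(u_t,r_t)$ for $0\leq t<N$, where $r_t=\xi_t+u_ty_t$. As $u$ is decreasing, for $x,t<N$,
\begin{equation}\label{lowD}
D(x,t)=\xi_x-\xi_t-u_t(t-x)\geq|u_x-u_t|/2 ,
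\end{equation}
and $D(x,x)=0$. Hence \eqref{opt} holds, the system is regular, and $g=\xi_0=N+O(1)$. The increments $\Delta h(x)=1-(u_x+u_{x+1})/2$ are increasing, so $h$ is convex. If $a=\pi/2$, they are also positive.

These modes arise from service rates at a fixed price. Take $\lambda=1$, $R=r_0$, $\mu_t=1/u_t$ and $c_t=\mu_t(R-r_t)$. The slowest rate $\mu_0$ has cost zero. By \eqref{lowD}, $c_t=\max_{x<N}\{\mu_t(R-\xi_x)-y_x\}$. Since $R>\xi_x$, the cost is convex and increasing in the rate. For $a=\pi/2$ the system therefore belongs to the basic model.

Consider a policy with at most $k$ modes, which first closes in state $L$ and uses mode $t_x$ in state $x<L$. Its loss is
\[
\Lambda=\sum_{x<L}\tilde p_xD(x,t_x)+\tilde p_L\xi_L .
\]
We seek a lower bound of order $N^{-2}$, so we may assume $\Lambda\leq N^{-3/2}$. By \eqref{steps}, there is a constant $c>0$ with $\tilde p_x\geq c/N$ for all $x\leq L$. As $\xi_L\geq1/2$ when $L<N$, we must have $L=N$ for large $k$. By \eqref{lowD}, $\sum_{x<N}|u_x-u_{t_x}|\leq2N\Lambda/c=o(1)$. Therefore, uniformly in $x$,
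\[
\tilde p_x=(1+o(1))\frac{w_x}{w_0+\cdots+w_N}=(1+o(1))\frac{\delta w_x}I,
\qquad I=\int_a^b\sin^2v\,dv .
\]
At least $N-k$ states have $t_x\neq x$. By \eqref{steps} and \eqref{lowD}, each contributes at least $(1+o(1))\delta^3/I$ to $\Lambda$. Thus
\[
1-\frac{g_k}g\geq(1+o(1))\frac{N-k}{N}\cdot\frac{\delta^3}I=(1+o(1))\frac{27}{256k^3}\cdot\frac{(b-a)^3}I .
\]
The last factor tends to $2\pi^2$ as $a\to0$ and $b\to\pi$. For $a=\pi/2$ it tends to $\pi^2/2$ as $b\to\pi$.
\end{proof}

The finite capacity is not essential in these examples. Extend $h$ beyond $N$ linearly, with a positive slope large enough to keep it convex and to give $h(N+1)\geq\max_tr_t/u_t$. For every menu, the solution of \eqref{opt} then extends to any larger capacity by $y_{x-1}=\gamma+h(x)$ for $x>N$. So $g$ and $g_k$ do not change.

\section{The Discounted Case}
\label{sec-Discounted}

We now consider the basic model with discount rate $\beta>0$ and payment on admission. Let $\upsilon$ be the optimal discounted profit from the empty state, and let $\upsilon_k$ be the optimum with the best $k$ rates. A queue that is filling up passes through many states without its arrival and service rates being close. As a result, the extra factor $k^{-1}$ is lost.

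\begin{theorem}\label{thm-disc}
The following hold for the basic model.
\begin{itemize}
\item[{\bf i.}] For all $\beta>0$ and $k\geq2$, $\ \upsilon_k\geq\left(1-4/(k-1)^2\right)\upsilon$.
\item[{\bf ii.}] For every $k\geq1$ there are a system and a discount rate with $\upsilon>0$ and $\upsilon_k\leq\left(1-1/(4608(k+1)^2)\right)\upsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
Choose the time unit so that $\lambda=1$. Let $V$ be the value function and $y_x=V(x)-V(x+1)$. Then
\begin{equation}\label{discopt}
\beta V(x)=\xi_x+\phi_x-h(x).
\end{equation}
Here $\xi_x=(R-y_x)^+$ for $x<B$, $\phi_x=\max_j(\mu_jy_{x-1}-c_j)$ for $x>0$, and $\xi_B=\phi_0=0$.

For a stationary policy started empty, let $q_x=\beta\int_0^\infty e^{-\beta t}P(X(t)=x)\,dt$, where $X(t)$ is the state at time $t$. Suppose the policy first closes in state $L$ and uses rate $\mu(x)$ in state $x$. The forward equations give
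\begin{equation}\label{flow}
q_{x-1}=\mu(x)q_x+\beta\sum_{z\geq x}q_z,\qquad1\leq x\leq L .
\end{equation}
Averaging \eqref{discopt} with respect to $q$, as in Lemma \ref{lem-loss}, shows that $\beta$ times the loss of the policy is the $q$-average of its shortfalls from the maxima in \eqref{discopt}. Again, mixtures of rates do not improve on the optimum of a menu.

{\bf i.} The $y_x$ are nonnegative and nondecreasing, as in \cite{DB}. For finite $B$, repeat the proof of Lemma \ref{lem-mono} with $E_x=\beta y_x+\phi_{x+1}-\phi_x-\Delta h(x)$, noting that $\phi_1$ has the sign of $y_0$.

We may assume that $G=\beta\upsilon>0$, so that $G=R-y_0$. Take the optimal policy that admits exactly when $y_x<R$ and uses the slowest maximizing rate. Then $\mu(x)$ is nondecreasing, and $\mu(x)q_x\leq q_{x-1}$ by \eqref{flow}. Expanding the product below gives four sums, each at most one, so
\begin{equation}\label{moment}
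\sum_{x=2}^Lq_x\,(1+\mu(x))(1+\mu(x-1))\leq4 .
\end{equation}
Let $\nu_1<\cdots<\nu_n$ be the rates used in states $1,\ldots,L$; we may assume $n>k$. For $j<n$, let $\zeta_j$ be the slope of the service cost between $\nu_j$ and $\nu_{j+1}$. It lies between the burdens at which these two rates are chosen, so $y_0\leq\zeta_1\leq\cdots\leq\zeta_{n-1}<R$. Put $z_j=\nu_j/(1+\nu_j)$ and $\omega_j=z_j+(\zeta_j-y_0)/G\in(0,2)$.

Let $\delta=2/(k-1)$ and select index $1$. After index $a<n$, select the first $b<n$ with $\omega_b>\omega_a+\delta$, or $b=n$ if there is none. At most $k$ indices are selected. For consecutive selected indices $a,b$ and $a<j<b$, replace $\nu_j$ by the mixture of $\nu_a$ and $\nu_b$ with the same mean. This does not change $q$. Since $\omega_{b-1}-\omega_a\leq\delta$, it raises the cost rate by at most
\begin{align*}
(\nu_j-\nu_a)(\zeta_{b-1}-\zeta_a)
&\leq(1+\nu_j)(1+\nu_a)(z_{b-1}-z_a)(\zeta_{b-1}-\zeta_a)\\
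&\leq(1+\nu_j)(1+\nu_a)\,G\delta^2/4 .
\end{align*}
A state $x$ that uses $\nu_j$ has $x\geq2$ and $\mu(x-1)\geq\nu_a$. By \eqref{moment}, $\beta(\upsilon-\upsilon_k)\leq G\delta^2$.

{\bf ii.} Let $B=N=12(k+1)$, $\beta=3/N$, $R=2N+1$, and
\[
\mu_t=\frac t{2N},\quad c_t=\frac t2+\frac{t^2}{4N}\quad(1\leq t\leq N),
\qquad h(x)=2x+\frac{3x(x+1)}{2N}+\frac{x^2}{4N}.
\]
Add a slowest rate $\mu_0=1/(8N(N+1))$ of cost zero. We claim that $V(x)=N^2/3-Nx-x(x+1)/2$. For this function $y_{x-1}=N+x$ and $\xi_x=N-x$. For $x,t\geq1$,
\[
\mu_ty_{x-1}-c_t=\frac{x^2-(x-t)^2}{4N},\qquad\mu_0y_{x-1}\leq\frac{x^2}{8N}.
\]
Hence $\phi_x=x^2/(4N)$, equation \eqref{discopt} holds, and $\beta\upsilon=N$. Every rate maximizes $\mu y-c$ for some $y\geq0$, so the cost is convex and nondecreasing. In state $x\geq1$, every rate other than $\mu_x$ has shortfall at least $1/(8N)$.

Consider a stationary policy with at most $k$ rates. Let $S$ consist of $0$ and the states $1\leq x\leq L$ in which it uses $\mu_x$, so that $|S|\leq k+1$. All rates are at most $1/2$, so \eqref{flow} gives $q_x\leq2\beta+2^{x-L}q_L$. Therefore $\sum_{x\in S}q_x\leq1/2+2q_L$. If $q_L\leq1/8$, the average shortfall is at least $1/(32N)$. If $q_L>1/8$, then $L<N$, because $q_N\leq(1+\beta)^{-N}\leq1/8$. Closing in state $L$ then contributes $q_L\xi_L\geq1/8$. In both cases the relative loss is at least $1/(32N^2)$.
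\end{proof}

\section{Variations of the Model}
\label{sec-Variations}

We return to the average criterion and change one feature of the basic model at a time. In this section $g$ and $g_k$ are optimal profits over stationary policies, with all rates and with the best $k$ rates.

\begin{proposition}\label{prop-var}
For every $k\geq1$ there are single server systems with the cost structure of the basic model, with $g>0$, and with each of the following properties.
\begin{itemize}
\item[{\bf i.}] Service requirements are hyperexponential, the type of a customer is revealed when service starts, and $g_k\leq(1-1/(8k))\,g$.
\item[{\bf ii.}] Customers arrive in batches, and $g_k/g$ is as small as we please.
\item[{\bf iii.}] Capacity is unlimited, rejection is not allowed, and $g_k\leq0$.
\end{itemize}
\end{proposition}

\begin{proof}
In all three examples, arrival epochs form a Poisson process of rate one.

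{\bf i.} Let $B=2$, $h=0$, $n=2k$, and let $\eta>0$ be small. For $1\leq j\leq n$ put $\mu_j=\eta^{2(n-j+1)}$ and $\rho_j=j/n$. Put $\mu_{n+1}=1/\eta$ and $\rho_{n+1}=0$. Let $R=1+\rho_1/\mu_1$ and $c_j=(R-1)\mu_j-\rho_j$. A customer has type $i\in\{1,\ldots,n\}$ with probability $(1-\eta)/n$, and then brings exponential work of mean $\mu_i/\eta$. Otherwise the type is $0$, with the mean chosen so that the overall mean work is one. The throughput then equals the average rate of work, so the profit is the throughput plus the time average of $\rho_j$, counted while the server is busy.

Use $\mu_i$ while a customer of type $i\geq1$ is alone, use $\mu_{n+1}$ otherwise, and admit whenever possible. The system is full at most a fraction $\eta$ of the time, and a customer of type $i\geq1$ is alone for a mean time $1/(1+\eta)$. Hence $g\geq\Gamma-o(1)$ as $\eta\to0$, where $\Gamma=1+(n+1)/(2n)\leq7/4$.

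Under any policy the throughput is the fraction of time for which the entrance is open. As $\rho_j\leq1$, the profit is at most one plus the contribution of $\rho_j$ while the entrance is open. During one service the entrance is open for a mean time of at most one. This mean is at most $\eta$ if a lone customer of type $i\geq1$ is served at a rate above $\mu_i$. With $k$ rates, at least $k$ of the types $i\geq1$ lack the rate $\mu_i$. Thus $g_k\leq\Gamma-k/n^2+2\eta$, and the claim follows for small $\eta$.

{\bf ii.} Let the capacity and the batch size be $n$, and allow any part of a batch to be admitted. Let $R=2$, $h(x)=x$, $\mu_t=t^2$ and $c_t=2t^2-2t$ for $1\leq t\leq n$. Crediting $R$ at departures, rate $\mu_t$ earns $2t-x$ per unit time in state $x$. By level crossing, a state that uses $\mu_t$ has probability at most $t^{-2}$. Each rate thus contributes at most $\sum_{x\geq1}(2t-x)^+/t^2\leq2$, and $g_k\leq2k$. Now admit a whole batch only when the system is empty, and use $\mu_x$ in state $x$. A cycle earns $\sum_{x=1}^n1/x$ on average and has mean length at most $3$. So $g\geq(\log n)/3$.

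{\bf iii.} Let $n=k+1$, $\mu_t=t$ and $c_t=(t^2-1)/2$ for $1\leq t\leq n$. Put $\phi(x)=\max_t(tx-c_t)$ and $h(x)=\phi(x)-x$. A policy of finite average cost that uses rate $t_x$ in state $x$ satisfies $\sum p_xt_xx=\sum p_x(x+1)<\infty$. Its average cost is therefore
\[
1+\sum_{x\geq1}p_x\,(\phi(x)-t_xx+c_{t_x}).
\]
This equals $1$ for $t_x=\min(x,n)$, and it is at least $1+p_t/2$ if rate $t$ is missing. Among policies of cost at most $2$ the mean queue length is bounded. Since $p$ is nonincreasing, $p_0$ is then bounded away from zero, and so is $p_t\geq n^{-n}p_0$. Hence all policies with $k$ rates have cost at least some constant $C>1$. Every stable policy collects revenue at rate $R$, so $R=C$ gives $g_k\leq0<g$.
\end{proof}

\section{Conclusions and Extensions}
\label{sec-Conclusions}

In an $M/M/m$ queue with admission control and convex nondecreasing holding costs, $O(\epsilon^{-1/3})$ service rates or prices secure a fraction $1-\epsilon$ of the optimal average profit, and some systems need that many. Admission control is essential to this conclusion. It confines the gains $\xi_x$ from arrivals to the interval $[0,g]$, so that errors in the service rate can be measured against the profit itself.

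Several questions remain open. For the basic model we have placed the lower and upper limits of $k^3\varepsilon_k^0$ between $27\pi^2/512$ and $27\pi^2/128$, but have not determined them. Our bounds say little about menus of two or three rates, for which exact worst cases would be useful. It would also be interesting to know whether a cubic law holds with several customer classes, and how large a menu must be when it is installed before the arrival rate is known.

\begin{thebibliography}{99}

\bibitem[Adusumilli and Hasenbein(2010)]{AH}
K.~M. Adusumilli and J.~J. Hasenbein. Dynamic admission and service rate control of a queue. \emph{Queueing Systems}, 66:131--154, 2010.

\bibitem[Ata and Shneorson(2006)]{AS}
B.~Ata and S.~Shneorson. Dynamic control of an $M/M/1$ service system with adjustable arrival and service rates. \emph{Management Science}, 52:1778--1791, 2006.

\bibitem[Balseiro et~al.(2023)]{BMZ}
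S.~R. Balseiro, W.~Ma, and W.~Zhang. Dynamic pricing for reusable resources: The power of two prices. arXiv:2308.13822, 2023.

\bibitem[Bergquist and Elmachtoub(2026)]{BE}
J.~Bergquist and A.~N. Elmachtoub. Static pricing guarantees for queueing systems. \emph{Stochastic Systems}, 16:1--21, 2026.

\bibitem[Besbes et~al.(2022)]{BES}
O.~Besbes, A.~N. Elmachtoub, and Y.~Sun. Static pricing: Universal guarantees for reusable resources. \emph{Operations Research}, 70:1143--1152, 2022.

\bibitem[Chen et~al.(2026)]{CHL}
X.~Chen, G.~Hong, and Y.~Liu. Queueing-aware learning for multi-price dynamic pricing. arXiv:2612.02534, 2026.

\bibitem[Crabill(1972)]{Crabill}
T.~B. Crabill. Optimal control of a service facility with variable exponential service times and constant arrival rate. \emph{Management Science}, 18:560--566, 1972.

\bibitem[Dimitrakopoulos and Burnetas(2012)]{DB}
Y.~Dimitrakopoulos and A.~Burnetas. The value of service rate flexibility in an $M/M/1$ queue with admission control. arXiv:1205.4315, 2012.

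\bibitem[Elmachtoub and Shi(2023)]{ES}
A.~N. Elmachtoub and J.~Shi. The power of static pricing for reusable resources. arXiv:2302.11723, 2023.

\bibitem[Foucart and Rauhut(2013)]{FR}
S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem[George and Harrison(2001)]{GH}
J.~M. George and J.~M. Harrison. Dynamic control of a queue with adjustable service rate. \emph{Operations Research}, 49:720--731, 2001.

\bibitem[Kim and Randhawa(2018)]{KR}
J.~Kim and R.~S. Randhawa. The value of dynamic pricing in large queueing systems. \emph{Operations Research}, 66:409--425, 2018.

\bibitem[Low(1974)]{Low}
D.~W. Low. Optimal dynamic pricing policies for an $M/M/s$ queue. \emph{Operations Research}, 22:545--561, 1974.

\bibitem[Puterman(1994)]{Puterman}
M.~L. Puterman. \emph{Markov Decision Processes}. Wiley, 1994.

\bibitem[Qu and Varma(2026)]{QV}
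T.~Qu and S.~M. Varma. Efficiency-reward trade-off in queues with dynamic arrivals. arXiv:2602.00351, 2026.

\bibitem[Wierman et~al.(2012)]{WAT}
A.~Wierman, L.~L.~H. Andrew, and A.~Tang. Power-aware speed scaling in processor sharing systems: Optimality and robustness. \emph{Performance Evaluation}, 69:601--622, 2012.

\bibitem[Wilson(1989)]{Wilson}
R.~Wilson. Efficient and competitive rationing. \emph{Econometrica}, 57:1--40, 1989.

\end{thebibliography}
\end{document}
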